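# Selection-Conditional Coverage with Asymmetric Rules: A Counting Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selective conformal prediction asks for prediction sets that keep their coverage on the units picked by a data-driven rule. Zheng and Jin (2026) proved that their permutation-based method, PEMI, achieves this for every selection rule and every conformity score. Their theorem allows either all permutations or a Monte-Carlo sample, and gives exact coverage after randomization.

We prove this theorem at full strength by one short count. The proof treats all cases together and quotes no outside result. It never computes a distribution conditional on the selection event or on the unordered data. The same argument covers offline data, selection taxonomies, multiple test samples and a scheme based on random swaps.

## 1 Introduction

Conformal prediction turns any predictive model into prediction sets with a finite-sample coverage guarantee (Vovk et al., 2005). That guarantee is an average over all test units. It can fail for the units an analyst chooses to examine, such as the compounds with the most promising predictions.

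To state the problem, let $Z_i=(X_i,Y_i)\in\mathcal X\times\mathcal Y$. At time $t$ the analyst has seen $Z_1,\dots,Z_{t-1}$ and $X_t$. A fixed rule, which may depend on the order of the data, returns a decision $S_t=\mathcal S_t(Z_1,\dots,Z_{t-1},X_t)\in\{0,1\}$. For $\alpha\in(0,1)$, a set $\hat{\mathcal C}_{\alpha,t}$ has *selection-conditional coverage* if

$$
\mathbb P\big(Y_t\in\hat{\mathcal C}_{\alpha,t}\mid S_t=1\big)\ge 1-\alpha .
$$

All maps are measurable, and we take $\mathbb P(S_t=1)>0$ so that the left side is defined.

**Assumption 1.** The law of $(Z_1,\dots,Z_t)$ is invariant under permutations of its entries.

Zheng and Jin (2026) attain this guarantee under Assumption 1 alone. Their method, permutation-based Mondrian conformal inference (PEMI), compares the observed score with the scores of those reorderings of the data that would also have been selected. This paper gives a simpler proof of their main theorem.

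### 1.1 Our approach: counting instead of conditioning

The usual way to prove a selective guarantee is to determine how much symmetry survives after conditioning on selection. We avoid that question by proving the unconditional identity

$$
\mathbb P(\text{selected and not covered})=\alpha\,\mathbb P(\text{selected})
\tag{1}
$$

for the randomized set.

PEMI works with a list of reordered datasets. Imagine that each of them in turn is the observed one. They all use the same reference set, namely the selected members of the list. Whatever the list is, the expected number of members that are selected and not covered is $\alpha$ times the number selected. Before any conditioning, all members of the list play the same role. Dividing by the length of the list therefore gives (1).

### 1.2 Preview of results

Section 2 recalls PEMI and states the theorem. The complete proof is Appendix A.1. The table compares it with the original proof, and with the shortest route we can assemble from standard results, described in Section 1.3.

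| | Zheng and Jin | From standard results | This paper |
|---|---|---|---|
| Cases | Three computations, a fourth by analogy | One | One |
| Symmetry | Hidden ordering of the data, and an exchangeability lemma | A coupling | The same coupling |
| Selection | A multiset identity, and Bayes' rule given unordered data and permutations | A conditional exchangeability lemma | No separate step |
| Exactness | Quoted theorem on smoothed p-values | The same quoted theorem | A sum of interval lengths |

Section 2.4 collects extensions that follow from the same proof.

### 1.3 Related work

Jin and Ren (2025) obtained selection-conditional coverage for rules that are symmetric in the labeled data. Sale and Ramdas (2025) treated online rules driven by past decisions. PEMI and Theorem 1 are due to Zheng and Jin (2026), and theirs is the only earlier proof of the full statement that we know. The table describes their February 2026 version; their revised version outlines the same strategy.

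Our tools come from permutation testing without selection.

- Summing a test over all transformed datasets and then taking expectations goes back to Hoeffding (1952). Hemerik and Goeman (2018, Proposition 3) carry his exact test over to random permutations.
- The coupling through $g_0^{-1}g_j$ in our first step is that of Ramdas et al. (2023, Theorem 3). It is related to the construction of Besag and Clifford (1989).
- Our counting identity is an exact, randomized counterpart of a deterministic inequality of Harrison (2012). Laying tied scores along an interval is the familiar picture behind smoothed p-values (Vovk et al., 2005).

Known results can also be chained to give Theorem 1. One first applies the coupling above. One then proves that the selected scores are exchangeable given the set of selected indices, as in Mondrian arguments (Vovk et al., 2005; see also Gazin et al., 2025). Finally, one invokes the uniformity of smoothed p-values and averages over that set. Alternatively, the framework of Barber and Tibshirani (2025) gives the coverage inequality once the appropriate conditional law has been computed.

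Our contribution is the observation that the conditional step in these routes can be dropped. The count that establishes the uniformity of smoothed p-values, when run over the selected indices, already proves the selective theorem.

## 2 General method

### 2.1 Warm-up: smoothed ranks fill an interval

Consider eight datasets, five of which are selected, with scores $9,7,7,7,2$. Let $U$ be uniform on $[0,1]$. The *smoothed rank* of a selected dataset is $a+Ue$. Here $a$ counts the larger selected scores, and $e$ counts the equal ones, including its own.

The smoothed rank is uniform on $(0,1]$ for the score $9$, on $(1,4]$ for each score $7$, and on $(4,5]$ for the score $2$. These three intervals partition $(0,5]$.

Take $\alpha=0.4$, and declare a miss when the smoothed rank is at most $5\alpha=2$. The five miss probabilities are $1,\frac13,\frac13,\frac13,0$, and they sum to $2$. A dataset picked uniformly from the eight is thus selected with probability $5/8$, and selected and missed with probability $2/8$. This is (1).

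### 2.2 PEMI: the procedure

Fix $t\ge1$, and let $\Pi_t$ be the group of permutations of $\{1,\dots,t\}$ under composition. For $d=(z_1,\dots,z_t)$ write $d\pi=(z_{\pi(1)},\dots,z_{\pi(t)})$, so that $(d\sigma)\pi=d(\sigma\pi)$.

Put $\mathcal S(d)=\mathcal S_t(z_1,\dots,z_{t-1},x_t)$, and let $\mathcal V(d)\in\mathbb R$ be any conformity score. Let $D=(Z_1,\dots,Z_t)$, and let $D^y$ be $D$ with $Y_t$ replaced by $y$.

PEMI uses a list $\pi_0,\dots,\pi_M$ in which $\pi_0$ is the identity. There are two versions.

- **Full.** The list contains each element of $\Pi_t$ once, so $M+1=t!$.
- **Monte-Carlo.** $M$ is any fixed positive integer, and $\pi_1,\dots,\pi_M$ are i.i.d. uniform on $\Pi_t$, independent of $D$.

As in Zheng and Jin's proof, repeated permutations are counted with multiplicity. Section 2.4 shows that they may also be deleted.

For a candidate label $y$, define the reference set and two counts by

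$$
\begin{aligned}
\hat R(y)&=\{0\}\cup\{j:\mathcal S(D^y\pi_j)=1\},\\
a(y)&=\#\{j\in\hat R(y):\mathcal V(D^y\pi_j)>\mathcal V(D^y)\},\\
e(y)&=\#\{j\in\hat R(y):\mathcal V(D^y\pi_j)=\mathcal V(D^y)\}.
\end{aligned}
\tag{2}
$$

Let $U\sim\mathrm{Unif}[0,1]$ be independent of the data and the list, and set

$$
p(y)=\frac{a(y)+e(y)}{|\hat R(y)|},\qquad
p^{\rm rand}(y)=\frac{a(y)+U e(y)}{|\hat R(y)|}.
\tag{3}
$$

The PEMI sets are $\hat{\mathcal C}_{\alpha,t}=\{y:p(y)>\alpha\}$ and $\hat{\mathcal C}^{\rm rand}_{\alpha,t}=\{y:p^{\rm rand}(y)>\alpha\}$. Neither depends on the order in which $\pi_1,\dots,\pi_M$ are listed.

### 2.3 Theoretical guarantees

**Theorem 1** (Zheng and Jin, 2026, Section 2.3). *Let Assumption 1 hold. For every $t\ge1$, every selection rule and every conformity score, both the full and the Monte-Carlo versions of PEMI satisfy*

$$
\mathbb P\big(Y_t\in\hat{\mathcal C}_{\alpha,t}\mid S_t=1\big)\ge1-\alpha,
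\qquad
\mathbb P\big(Y_t\in\hat{\mathcal C}^{\rm rand}_{\alpha,t}\mid S_t=1\big)=1-\alpha .
$$

The proof, in Appendix A.1, has three steps. The first builds a copy of the experiment in which the $M+1$ datasets are symmetric by construction. The two versions of PEMI differ only in whether this copy samples with or without replacement. The second step is the count of Section 2.1, and the third takes expectations.

Tied scores, repeated data points and general sample spaces need no additional argument. The selection rule only specifies which indices are counted. When $\mathcal S\equiv1$, the theorem reduces to the classical validity and exactness of permutation tests, and our proof of that special case would have the same three steps.

### 2.4 Generalization to other settings and permutation schemes

The proof uses little about the data or the sampling scheme. The following statement records what it needs.

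**Proposition 2.** *Let a finite group $G$ act measurably, on the right, on a measurable space. Let $D$ be a random element of that space with $Dg\overset{d}{=}D$ for all $g\in G$. Let $\mathcal S$ and $\mathcal V$ be functions on the space with values in $\{0,1\}$ and $\mathbb R$. Let $(g_0,\dots,g_M)$ be an exchangeable sequence in $G$, and suppose that this sequence, $D$ and $U\sim\mathrm{Unif}[0,1]$ are independent.*

*Define $p$ and $p^{\rm rand}$ by (2) and (3), with $D$ in place of $D^y$ and $\pi_j=g_0^{-1}g_j$. Then, for every measurable $G$-invariant set $A$,*

$$
\mathbb P\big(D\in A,\ \mathcal S(D)=1,\ p^{\rm rand}\le\alpha\big)
=\alpha\,\mathbb P\big(D\in A,\ \mathcal S(D)=1\big).
$$

*With $p$ in place of $p^{\rm rand}$, the left side is at most the right side.*

The proof is in Appendix A.2. Letting $A$ vary shows that Theorem 1 also holds conditionally on the unordered data. The first three applications below recover further coverage results of Zheng and Jin.

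**Offline data.** Let $D$ be the exchangeable sequence of all offline and online observations, and let $G$ permute all its entries.

**Selection taxonomies.** For a fixed set $\mathfrak S\subseteq\{0,1\}^t$, let $\mathcal S(D)$ be the indicator that $S_t=1$ and $(S_1,\dots,S_t)\in\mathfrak S$.

**Multiple test samples.** Fix a test unit $k$. Suppose that $Z_1,\dots,Z_n,Z_{n+k}$ are exchangeable given the other test covariates. Let $D$ consist of these $n+1$ points together with those covariates, and let $G$ permute only the $n+1$ points. Take $\mathcal S(D)$ to be the indicator that unit $k$ is selected.

**Deleting repeated permutations.** Suppose that $K$ distinct non-identity permutations remain in the Monte-Carlo list. Given $K$, they form a uniform $K$-subset of $\Pi_t\setminus\{\pi_0\}$. So do $g_0^{-1}g_1,\dots,g_0^{-1}g_K$ when $g_0,\dots,g_K$ are drawn uniformly without replacement. Since $K$ is independent of $(D,U)$, applying Proposition 2 and averaging over $K$ gives Theorem 1 for this variant.

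**Random swaps.** In the discussion of their February 2026 version, Zheng and Jin ask whether a randomly drawn swap can lead to selection-conditional coverage. The randomization of Hemerik and Goeman (2018, Section 3.3) provides one way to do so. Let $\tau_i$ exchange $i$ and $t$, with $\tau_t$ the identity. Draw $I$ uniformly from $\{1,\dots,t\}$, and use the $t$ permutations $\tau_I\tau_1,\dots,\tau_I\tau_t$, with the identity listed first. Proposition 2 applies with $(g_0,\dots,g_{t-1})$ a uniformly random ordering of $\tau_1,\dots,\tau_t$. Both conclusions of Theorem 1 therefore hold for this list.

## 3 Discussion

The validity of PEMI rests on two facts: the reordered datasets are symmetric before selection, and the smoothed ranks of the selected ones fill an interval. Their distribution after selection is never needed.

The argument concerns coverage only. It says nothing about the size of the prediction sets or the cost of computing them. It also treats one time point at a time, so control of the false coverage rate still requires a further argument, such as the one Zheng and Jin give under a conditional independence assumption.

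## A Technical proofs

### A.1 Proof of Theorem 1

Since $p\ge p^{\rm rand}$, we have $\hat{\mathcal C}_{\alpha,t}\supseteq\hat{\mathcal C}^{\rm rand}_{\alpha,t}$. It therefore suffices to prove (1) for the randomized set.

**Step 1: a symmetric copy.** Independently of $(D,U)$, draw $g_0,\dots,g_M$ uniformly from $\Pi_t$, with replacement in the Monte-Carlo version and without replacement in the full version. Run PEMI on the data $Dg_0$ with the list $\pi_j=g_0^{-1}g_j$.

This is a copy of the original experiment. Whatever the values of the $g_j$, the data $Dg_0$ have the law of $D$, by Assumption 1. Whatever the value of $g_0$, the list is the identity followed by i.i.d. uniform permutations (Monte-Carlo) or by all the other permutations (full).

At the true label, the reordered datasets are $(Dg_0)\pi_j=Dg_j$. Put

$$
R=\{j:\mathcal S(Dg_j)=1\},\qquad
E_j=\{\,j\in R,\ \ a_j+Ue_j\le\alpha|R|\,\},
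$$

where $a_j$ and $e_j$ count the $i\in R$ with $\mathcal V(Dg_i)>\mathcal V(Dg_j)$ and with $\mathcal V(Dg_i)=\mathcal V(Dg_j)$, respectively. By (2) and (3), "selected" is the event $\{0\in R\}$, and "selected and not covered" is $E_0$.

**Step 2: the count.** Fix $D$ and the $g_j$, and write $\mathbb P_U$ for probability over $U$ alone. Split $R$ into groups of equal score. To a group with $e$ members and $a$ larger scores in $R$, assign the interval $(a,a+e]$. Taken in decreasing order of score, these intervals partition $(0,|R|]$.

Since $a+Ue$ is uniform on $(a,a+e]$, each of the $e$ members $j$ of that group has

$$
\mathbb P_U(E_j)=\frac1e\,\mathrm{length}\big((a,a+e]\cap(0,\alpha|R|]\big).
$$

Indices outside $R$ contribute zero. Summing over members and then over groups gives

$$
\sum_{j=0}^M\mathbb P_U(E_j)=\alpha|R|=\alpha\sum_{j=0}^M\mathbf 1\{j\in R\},
\tag{4}
$$

which also holds when $R$ is empty.

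**Step 3: expectations.** Exchanging $g_0$ and $g_j$ preserves the joint law of $(D,U,g_0,\dots,g_M)$. Hence $\mathbb P(E_j)=\mathbb P(E_0)$ and $\mathbb P(j\in R)=\mathbb P(0\in R)$. Taking expectations in (4) and dividing by $M+1$ gives

$$
\mathbb P(E_0)=\alpha\,\mathbb P(0\in R),
$$

which is (1). $\qquad\blacksquare$

### A.2 Proof of Proposition 2

Because $A$ is invariant, replacing $\mathcal S$ by $\mathcal S\cdot\mathbf 1_A$ leaves the reference set unchanged on $\{D\in A\}$. We may therefore take $A$ to be the whole space.

By independence and invariance, replacing $D$ by $Dg_0$ preserves the joint law of $(D,U,g_0,\dots,g_M)$. It turns $D\pi_j$ into $Dg_j$. Define $R$ and $E_j$ as in Appendix A.1. Step 2 holds for any fixed list of datasets, and Step 3 uses only that the $g_j$ are exchangeable and independent of $(D,U)$. Hence $\mathbb P(E_0)=\alpha\,\mathbb P(0\in R)$, which is the claimed equality. The inequality follows from $p\ge p^{\rm rand}$. $\qquad\blacksquare$
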